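\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\td}{\tau_{\rm d}}

\begin{document}

\title{Tunable Input-to-State Safety Through Fast Unmodeled Actuators:
A Step-Response Test and the Optimal Order of the Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tunable input-to-state safe (TISSf) controller reduces safety violations by raising its gain near the boundary of the safe set. When the input error comes from actuator dynamics, it grows with this gain, and the existing guarantee becomes circular. This paper determines how far the tuning can then be pushed, for control-affine systems with a compact safe set and a control barrier function. The actuator has relative degree $r\ge1$, a small time scale $\tau$ and a dead time $\td\le\tau$. If its step response is positive, the unmodified static controller obeys a safety bound that is uniform over all monotone tunings in a range of gains reaching far beyond linear stability. Neither passivity nor minimum phase is needed. Suppose further that the nominal controller is not already robustly safe. Then the bound fails for every stable scalar rational actuator of unit static gain whose step response is ever negative. Under a structural condition, met by constant full-rank input matrices and by fully actuated mechanical systems, we also find the least worst-case violation over a class of actuators that includes time-varying ones. For commands bounded by a sufficiently large $U$, it has the exact order $\td+\tau U^{-1/r}+\tau^{r/(r-1)}$, where the last term is absent for $r=1$. A static TISSf controller attains this order, and no controller improves on it, even with advance knowledge of the disturbance and the actuator. A separate bound, for any lag and dead time and unsaturated commands, is given for an automated truck.
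\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn the requirement that a state remain in a safe set into an inequality on the input \cite{ames}. Under a bounded input disturbance, input-to-state safety (ISSf) confines the state to an enlarged set \cite{kolathaya}. Alan, Taylor, He, Orosz and Ames \cite{alan} made the enlargement \emph{tunable} by letting the robustifying gain depend on the barrier value. A steep tuning gives a small violation and barely acts in the interior. Their method has been tested on a heavy truck \cite{alan2} and extended to input constraints \cite{li}.

In the truck application, the disturbance stands for the lag and delay of the powertrain and brakes. Such a disturbance is the difference between the delivered and the commanded input. Its bound therefore depends on the tuning that is supposed to suppress it, and a steep tuning can destabilize the actuator loop. Two questions follow. Through which actuators does tunability survive? How small can the violation be made?

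Several methods address parts of this problem. Integral quadratic constraints give safety under unmodeled input dynamics, through a dynamic filter whose optimization problem need not be feasible \cite{seiler}. Predictors compensate a known delay, with the remaining lag again assumed to produce a bounded disturbance \cite{molnar}. Reduced-order and singular perturbation arguments transfer the safety of a given controller to a plant whose neglected dynamics are fast enough \cite{modelfree,digregorio,krishnamurthy}. Static gain margins for ISSf are derived in \cite{lyu}, and gain, phase and delay margins for the \emph{stability} of safety filters on linear systems in \cite{mousavi}. In sliding mode control, a fast actuator with time scale $\tau$ leaves an error of order $\tau$ in an output of relative degree one \cite{levant}. To our knowledge, none of these works treats barrier tunings whose gain grows without bound past the stability limit of the actuator loop, or identifies the best achievable violation.

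In this paper we answer both questions for fast actuators and compact safe sets. Theorem~\ref{th:main} shows that the controller of \cite{alan}, which uses no model or measurement of the actuator, remains effective at such gains if the step response of the actuator is positive. The other results assume that the nominal controller is not already robustly safe. Theorem~\ref{th:nec} shows that the sign condition is necessary for scalar rational actuators, apart from step responses that touch zero without crossing it. Under one further structural assumption, Theorems~\ref{th:lower} and~\ref{th:law} show that the static controller attains the optimal order of the worst-case violation among all controllers. With no dead time or input bound, this order is $\tau^{r/(r-1)}\ll\tau$ for relative degree $r\ge2$, and the violation can be made arbitrarily small for $r=1$. We close with the truck example.

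\section{Background and Motivation}

We first recall the tunable controller, and then replace the ideal input channel by an unmodeled actuator.

\subsection{Tunable Input-to-State Safety}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)\big(w+d(t)\big),
\end{equation}
with state $x\in\R^n$, delivered input $w\in\R^m$ and a measurable disturbance with $\|d\|_\infty\le\delta$. The safe set is $\Cs=\{x:h(x)\ge0\}$, and $k:\R^n\to\R^m$ is a nominal controller. The maps $f,g,k$ and $\nabla h$ are locally Lipschitz. We write $b(x)=L_gh(x)^\top$.

\begin{assumption}\label{as:cbf}
The set $\Ds=\{x:h(x)\ge-\gamma_0\}$ is compact for some $\gamma_0>0$, and $L_fh(x)>0$ whenever $h(x)=0$ and $b(x)=0$.
\end{assumption}

The second condition is the strict CBF inequality of \cite{alan}, required only where $h=0$. The vector $b$ is allowed to vanish there.

A \emph{tuning} is a locally Lipschitz, nonincreasing function $\phi:\R\to[0,\infty)$. It defines the command
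\begin{equation}\label{eq:ctrl}
u=k(x)+\phi(h(x))\,b(x).
\end{equation}
This is the TISSf controller of \cite{alan} with $\phi=1/\epsilon$, except that we allow $\phi$ to vanish. For an ideal actuator, the following is known.

\begin{theorem}[\cite{alan}]\label{th:old}
Let $w=u$. Suppose that $L_fh+b^\top k\ge-\alpha(h)$ on $\R^n$ for an extended class $\mathcal K_\infty$ function $\alpha$ with continuously differentiable inverse, with strict inequality where $b=0$. Let $\epsilon=1/\phi$ be finite and continuously differentiable. Then the set $\{x:h(x)-\alpha^{-1}(-\epsilon(h(x))\delta^2/4)\ge0\}$ is forward invariant.
\end{theorem}

\subsection{Unmodeled Actuators}

An \emph{actuator} is a causal map $u\mapsto w$ that is Lipschitz in the supremum norm. We consider actuators with a time scale $\tau>0$ and a dead time $\td\ge0$, of the form
\begin{equation}\label{eq:act}
w(t)=\int_{-\infty}^{t-\td}\frac1\tau\,M\Big(\frac{t-\td}{\tau},\frac s\tau\Big)u(s)\,ds .
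\end{equation}
Throughout, the actuator has initially settled on the nominal command: $u(s)=k(x(0))$ for $s<0$. By the usual contraction argument, the closed loop \eqref{eq:sys}--\eqref{eq:act} has a unique maximal solution, which is global if it is bounded. Matrix inequalities below refer to symmetric parts.

\begin{definition}[\textit{Positive step response}]\label{def:class}
Fix an integer $r\ge1$ and constants $m_0,m_1,a>0$ and $t_1\in(0,1]$. An actuator belongs to $\As(\tau,\td)$ if each of its input-output pairs satisfies \eqref{eq:act} with a measurable kernel $M(t,s)\in\R^{m\times m}$ such that, for $s<t$,
\begin{align}
\|M(t,s)\|&\le m_1\min\{t-s,1\}^{r-1}\e^{-a(t-s)},\label{eq:K1}\\
M(t,s)&\succeq m_0(t-s)^{r-1}I\qquad\text{if }t-s\le t_1,\label{eq:K2}\\
\int_s^tM(\sigma,s)\,d\sigma&\succeq m_0\min\{t-s,1\}^{r}I.\label{eq:K3}
\end{align}
\end{definition}

The kernel may depend on the input, so the class contains time-varying and nonlinear actuators. We take $\td\le\tau$. Any other fixed bound on $\td/\tau$ reduces to this one by rescaling $\tau$ and the constants of the class.

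A \emph{rational actuator} is given by a stable, strictly proper, scalar rational function $A(s)$ with $A(0)=1$. Its kernel is $\mu(t-s)I$, where $\mu$ is the impulse response of $A$. Let $S(t)=\int_0^t\mu$ be the step response and $r$ the relative degree. Then $S(t)$ behaves like a nonzero multiple of $t^r$ near $0$ and tends to $1$. Hence \eqref{eq:K1}--\eqref{eq:K3} hold for some constants exactly when $S(t)>0$ for all $t>0$. Overshoot and ringing are allowed.

We measure a solution by its \emph{violation} and its \emph{rebound},
\begin{equation}
V=\sup_{t\ge0}\max\{0,-h(x(t))\},\qquad R=\sup_{s,t\ge0,\ |t-s|\le\tau}\|x(t)-x(s)\| .
\end{equation}
The rebound is $O(\tau)$ for commands of order one. A larger value means that the controller throws the state about.

\begin{example}\label{ex:1}
Take $\dot x=w+d$, $h=(1-x^2)/2$, $k=0$, $\delta=1$ and $\phi(h)=\e^{-\lambda h}$. For $d\equiv1$, the point $x=1$ is an equilibrium. With $A(s)=(1+s)^{-2}$ and $\td=0$, its characteristic polynomial is $s(1+\tau s)^2+1+\lambda$, which is unstable once $(1+\lambda)\tau>2$. Theorem~\ref{th:old} gives no information here, because no bound on $w-u$ is known in advance.
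\end{example}

\section{Main Result}

We give the safety bound, show that its sign condition is needed, and then show that its order is optimal.

\subsection{Safety Under a Positive Step Response}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:cbf} hold. Fix $\delta\ge0$, $\phi_0\ge0$ and the constants in Definition~\ref{def:class}. There is $K\ge1+\phi_0$ with the following property. Let $0\le\td\le\eta\le\tau$ with $\eta>0$, let $0<\gamma\le1/K$, and let $\phi$ be any tuning with $\phi(0)\le\phi_0$ such that
\begin{align}
\phi(K\eta-\gamma)&\ge K(\tau/\eta)^r,\label{eq:T1}\\
B\triangleq\tau\,\phi(-\gamma)^{1-1/r}+\td\,\phi(-\gamma)&\le1/K.\label{eq:T2}
\end{align}
Then, for every actuator in $\As(\tau,\td)$, every $x(0)\in\Cs$ and every $\|d\|_\infty\le\delta$, the solution of \eqref{eq:sys}--\eqref{eq:act} is global and satisfies
\[
V\le\gamma,\qquad R\le KB .
\]
\end{theorem}

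Condition \eqref{eq:T1} asks for enough gain to stop the state within a time $\eta$. Condition \eqref{eq:T2} limits the resulting rebound. The slope of $\phi$ is unrestricted, and $k$ need not be safe. For $r=1$ and $\td=0$, condition \eqref{eq:T2} reads $\tau\le1/K$, so the gain is unrestricted as well.

The proof rests on one observation. If the step response is positive, past interventions can only have raised $h$. When $h$ is low, their weighted sum must therefore be small, and they cannot be driving the state outward quickly. To make this precise we compare $h$ with its exponential average. The resulting operator has the form of a Zames--Falb multiplier \cite{zames}, although we use it to obtain a sign in the time domain. Sign conditions on kernels also appear in convolution complementarity problems \cite{stewart}.

\begin{proof}
\emph{Step 0: normalization.} Measure time in units of $\tau$, and put
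\[
\theta=\td/\tau,\quad \zeta=\eta/\tau,\quad y=\frac{h(x)+\gamma}{\tau},\quad \psi(y)=\phi(\tau y-\gamma),\quad \varphi(t)=\psi(y(t)).
\]
Write $b(t)=b(x(t))$ and $t'=t-\theta$. An integral is zero if its upper limit is below its lower limit. Then
\begin{equation}\label{eq:y}
\dot y(t)=q(t)+\int_0^{t'}b(t)^\top M(t',s)\,b(s)\,\varphi(s)\,ds,\qquad q=L_fh+b^\top(w_0+d),
\end{equation}
where $w_0$ is the part of \eqref{eq:act} due to $k$ and to the initial history. While $x$ stays in $\Ds$, we have $\|w_0\|\le(m_1/a)\max_\Ds\|k\|$, and so $|q|\le Q$ for a constant $Q$. By Assumption~\ref{as:cbf} and compactness, there are $\beta,b_0>0$ and $h_0\in(0,\gamma_0]$ such that
\begin{equation}\label{eq:drift}
|h(x)|\le2h_0\ \text{ and }\ \|b(x)\|\le4b_0\quad\Longrightarrow\quad q\ge\beta .
\end{equation}

The remaining constants are chosen in the order $\rho$; $c_1,C_1$; $\Lambda,\Phi_1$; $T$; $\omega$; $K$. Steps 1 and 2 produce $\rho,c_1,C_1$. These, and the generic positive constants $c,C$ of those two steps, do not depend on the later ones. Set
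\[
\Lambda=2C_1\e^{2C_1},\qquad \Phi_1=1+\phi_0+\frac{2rC_1}{c_1t_1^r}.
\]
The number $T\ge1$ is taken large enough for $\e^{-aT/2}\le b_0$ and for finitely many requirements below. Then $\omega>0$ is taken so small that, between points of $\Ds$ at distance at most $(2T+1)\omega$, the function $h$ varies by at most $h_0$ and $b$ by at most $\e^{-aT/2}$.

Let $K\ge\max\{\Lambda,\Phi_1,1/h_0\}$. We may assume that
\begin{equation}\label{eq:N}
\psi(\Lambda\zeta)\ge\Phi_1\zeta^{-r},\qquad \psi(\Lambda)\le\Phi_1 .
\end{equation}
The first inequality follows from \eqref{eq:T1}. If the second fails, decrease $\gamma$ until $\phi(\tau\Lambda-\gamma)=\Phi_1$, and take $\zeta=1$. The new $\gamma$ is positive because $\phi(0)<\Phi_1$. This change does not increase $B$, and it only strengthens the conclusion. Condition \eqref{eq:T1} is not used again.

We argue by continuation. Suppose that the following hold on an interval $[0,t^*]$:
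\begin{itemize}
\item[(H1)] $y(t)\ge0$;
\item[(H2)] $\varphi(t)\le2\Phi_1$ whenever $\|b(t)\|<b_0$;
\item[(H3)] $\|x(t)-x(s)\|\le\omega$ whenever $|t-s|\le1$.
\end{itemize}
They hold for $t^*=0$, and we will improve each of them strictly. By (H1), the state lies in $\Ds$. By (H3),
\begin{equation}\label{eq:slow}
|h(x(t))-h(x(s))|\le h_0,\qquad\|b(t)-b(s)\|\le\e^{-aT/2}\le b_0\qquad\text{if }|t-s|\le2T .
\end{equation}

\emph{Step 1: past interventions are bounded by the present barrier value.} For $\rho\in(0,a/2]$, define
\[
E(t)=\int_0^t\e^{-\rho(t-\sigma)}\dot y(\sigma)\,d\sigma,\qquad \bar y=y-E .
\]
Then $\dot{\bar y}=\rho E=\rho(y-\bar y)$ and $\bar y(0)=y(0)$. Hence $\bar y\ge0$ and $E\le y$. By \eqref{eq:y} and Fubini's theorem,
\begin{gather*}
E(t)=\int_0^t\e^{-\rho(t-\sigma)}q(\sigma)\,d\sigma+\int_0^{t'}\e^{-\rho(t'-s)}H(t,s)\varphi(s)\,ds,\\
H(t,s)=\int_s^{t'}\e^{\rho(\sigma-s)}\,b(\sigma+\theta)^\top M(\sigma,s)\,b(s)\,d\sigma .
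\end{gather*}
Put $z=t'-s$. By \eqref{eq:K1}, with $C$ independent of $\rho$,
\[
\int_s^{t'}\big(\e^{\rho(\sigma-s)}-1\big)\|M(\sigma,s)\|\,d\sigma\le C\rho\min\{z,1\}^r .
\]
Fix $\rho$ so that $C\rho\le m_0/2$. Replacing $b(\sigma+\theta)$ by $b(s)$ changes $H$ by at most $C\e^{-aT/2}\min\{z,1\}^r\|b(s)\|$. To see this, use \eqref{eq:slow} where $\sigma-s\le T$, and the decay in \eqref{eq:K1} elsewhere. Now \eqref{eq:K3} gives
\[
H(t,s)\ge\min\{z,1\}^r\,\|b(s)\|\Big(\frac{m_0}2\|b(s)\|-C\e^{-aT/2}\Big).
\]
For large $T$, this yields $H\ge\frac14m_0b_0^2\min\{z,1\}^r$ when $\|b(s)\|\ge b_0$. When $\|b(s)\|<b_0$, it yields $H\varphi(s)\ge-\beta/2$, by (H2). Let $N(z)=\min\{z,1\}^r\e^{-\rho z}$, and let $\varphi^\sharp$ equal $\varphi$ where $\|b\|\ge b_0$ and zero elsewhere. We obtain
\begin{equation}\label{eq:E}
E(t)\ge\int_0^t\e^{-\rho(t-\sigma)}\Big(q(\sigma)-\frac\beta2\Big)d\sigma+c\int_0^{t'}N(t'-s)\varphi^\sharp(s)\,ds .
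\end{equation}
Since $E\le y$, it follows that
\begin{equation}\label{eq:past}
\int_0^{t'}N(t'-s)\varphi^\sharp(s)\,ds\le C\big(1+y(t)\big).
\end{equation}

\emph{Step 2: a bound on the outward speed.} Suppose that $\|b(t)\|\ge2b_0$, and split the integral in \eqref{eq:y} into three parts.
\begin{itemize}
\item If $t'-s\le t_1$, then \eqref{eq:K1}, \eqref{eq:K2} and \eqref{eq:slow} give $b(t)^\top M(t',s)b(s)\ge c_1(t'-s)^{r-1}$ for large $T$, where $c_1=m_0b_0^2$.
\item If $t'-s>t_1$ and $\|b(s)\|\ge b_0$, then $\|M(t',s)\|\le CN(t'-s)$. By \eqref{eq:past}, this part has magnitude at most $C(1+y(t))$.
\item If $\|b(s)\|<b_0$, then $t-s>2T$ by \eqref{eq:slow}. By (H2), this part has magnitude at most $C\Phi_1\e^{-aT}$, which is at most $1$ for large $T$.
\end{itemize}
Therefore, for almost every $t$ with $\|b(t)\|\ge2b_0$,
\begin{equation}\label{eq:speed}
\dot y(t)\ge-C_1\big(1+y(t)\big)+F(t),\qquad F(t)=c_1\int_{\max\{0,t'-t_1\}}^{t'}(t'-s)^{r-1}\varphi(s)\,ds\ge0 .
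\end{equation}

\emph{Step 3: the state is never low where $b$ is small.} We claim that
\begin{equation}\label{eq:auth}
y(t)\le\Lambda\ \text{ and }\ h(x(t))<0\quad\Longrightarrow\quad\|b(t)\|\ge3b_0 .
\end{equation}
Suppose that this fails at $t$. Since $\gamma\le h_0$, relations \eqref{eq:drift} and \eqref{eq:slow} give $q\ge\beta$ on $[t-2T,t]\cap[0,t]$.

If $t\le2T$, then $E\ge0$ on $[0,t]$ by \eqref{eq:E}. So $\bar y$ is nondecreasing there, and $y(t)\ge\bar y(t)\ge y(0)$. This contradicts $h(x(t))<0\le h(x(0))$.

If $t>2T$, then for $s\in[t-T,t]$ and large $T$, \eqref{eq:E} gives
\[
\dot{\bar y}(s)=\rho E(s)\ge\frac\beta2\big(1-\e^{-\rho T}\big)-(Q+\beta)\e^{-\rho T}\ge\frac\beta4 .
\]
Hence $y(t)\ge\bar y(t)\ge\beta T/4$, which exceeds $\Lambda$ for large $T$. This proves \eqref{eq:auth}.

If $\varphi(t)>\Phi_1$, then $y(t)<\Lambda$ by \eqref{eq:N}, and $h(x(t))<0$ because $\phi(0)<\Phi_1$. Thus $\|b(t)\|\ge3b_0$ whenever $\varphi(t)>\Phi_1$, which improves (H2).

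\emph{Step 4: the level $y=0$ is not reached.} Suppose that $y(t)=0$, so that $t>0$. By \eqref{eq:auth} and \eqref{eq:slow}, inequality \eqref{eq:speed} holds on $[t-2,t]\cap[0,t]$. Integrating it backward gives
\[
y(s)\le\e^{C_1(t-s)}-1\le\Lambda(t-s)/2
\]
on that interval. By \eqref{eq:N}, we get $\varphi\ge\Phi_1\zeta^{-r}$ on $[t-2\zeta,t]\cap[0,t]$. Since $\varphi(0)<\Phi_1$, this forces $t>2\zeta$. As $\theta\le\zeta$, the interval $[t'-t_1\zeta,t']$ lies in $[t-2\zeta,t]$. Therefore
\[
F(t)\ge c_1\Phi_1t_1^r/r\ge2C_1 .
\]
The function $F$ is continuous, so \eqref{eq:speed} gives $\dot y>0$ almost everywhere just before $t$. This contradicts (H1). Hence $y>0$ on $[0,t^*]$.

\emph{Step 5: the size of an intervention.} Put $\Phi=\psi(0)\ge1$ and $J=\Phi^{1-1/r}+\theta\Phi\ge1$. Then $\varphi\le\Phi$ and $B=\tau J$. Define
\[
\varphi_{\rm e}(s)=\max\{\varphi(s)-\Phi_1,0\},\qquad P(s)=\int_{y(s)}^\infty\max\{\psi(z)-\Phi_1,0\}\,dz .
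\]
Both vanish at $s=0$, and we extend them by zero to $s<0$. By \eqref{eq:N} and the monotonicity of $\psi$, we have $0\le P\le\Lambda\varphi_{\rm e}$. Also $\dot P=-\varphi_{\rm e}\dot y$. Let $v_1=C_1(1+\Lambda)$ and $v_2=4\Lambda/t_1$. By Steps 2 and 3, $\dot y\ge F-v_1$ almost everywhere on $\{\varphi_{\rm e}>0\}$. From here on, $C$ may depend on $\Lambda$ and $\Phi_1$. We claim that
\begin{equation}\label{eq:imp}
\int_{t-t_1/2}^t\varphi_{\rm e}(s)\,ds\le CJ\qquad\text{for all }t\le t^* .
\end{equation}

Let $t_0=t-t_1$. For $s\in[t_0,t]$, put
\[
G(s)=c_1\int_{t_0}^{s-\theta}(s-\theta-\sigma)^{r-1}\varphi_{\rm e}(\sigma)\,d\sigma .
\]
This function is continuous and nondecreasing. It vanishes for $s\le\max\{t_0,0\}$, and $G\le F$ for $s\ge0$. Let $s^*$ be the last point of $[t_0,t]$ at which $G\le v_1+v_2$. Splitting the integral at $s^*-\theta-\ell$, with $\ell=\Phi^{-1/r}$, gives
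\begin{equation}\label{eq:before}
\int_{t_0}^{s^*}\varphi_{\rm e}\le(\theta+\ell)\Phi+\frac{v_1+v_2}{c_1\ell^{\,r-1}}\le CJ .
\end{equation}
On $(s^*,t]$ we have $\dot y\ge v_2$ almost everywhere on $\{\varphi_{\rm e}>0\}$. That set has the form $\{y<y_1\}$ with $y_1\le\Lambda$. So $\varphi_{\rm e}$ vanishes on $[s^*+t_1/4,\,t]$. This proves \eqref{eq:imp} if $s^*\le t_0+t_1/4$.

Otherwise, \eqref{eq:before} provides $s_0\in[t_0,t_0+t_1/4]$ with $\varphi_{\rm e}(s_0)\le CJ$. We have $\dot P\le v_1\varphi_{\rm e}$ before $s^*$, and $\dot P\le-v_2\varphi_{\rm e}$ after it. Hence
\[
v_2\int_{s^*}^t\varphi_{\rm e}\le P(s^*)\le\Lambda\varphi_{\rm e}(s_0)+v_1\int_{s_0}^{s^*}\varphi_{\rm e}\le CJ .
\]
Together with \eqref{eq:before}, this proves \eqref{eq:imp}.

\emph{Step 6: conclusion.} By \eqref{eq:imp}, the integral of $\varphi\le\Phi_1+\varphi_{\rm e}$ over any subinterval of $[0,t^*]$ of length at most one is at most $CJ$. Then \eqref{eq:K1} gives $\|w\|\le CJ$. In the rescaled time, therefore, $\|\dot x\|\le C_2\tau J=C_2B$ for a constant $C_2$. Require also $K\ge\max\{C_2,2C_2/\omega\}$. By \eqref{eq:T2}, (H3) then holds with $\omega/2$.

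The conditions (H1)--(H3) are closed in $t^*$, and all three have been improved strictly. They thus hold on the whole interval of existence. The solution stays in $\Ds$, so it is global, with $V\le\gamma$ and $R\le C_2B\le KB$.
\end{proof}

The theorem applies directly to the exponential tuning proposed in \cite{alan}.

\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{th:main}, fix $\epsilon_0>0$ and let $\phi(h)=\e^{-\lambda h}/\epsilon_0$. There are $c,C>0$ such that, if $\td\le1/\lambda\le\tau$ and $\tau^r\lambda^{r-1}\le c$, then
\[
V\le C\,\frac{1+\ln(\lambda\tau)}{\lambda},\qquad R\le C\tau^r\lambda^{r-1}.
\]
\end{corollary}

\begin{proof}
Take $\phi_0=1/\epsilon_0$, $\eta=1/\lambda$ and $\gamma=\big(K+\ln(K\epsilon_0(\lambda\tau)^r)\big)/\lambda$. Then \eqref{eq:T1} is an equality, and $B\le2K\e^K\tau^r\lambda^{r-1}$. Also $0<\gamma\le C\tau\le C\tau^r\lambda^{r-1}$. So $B$ and $\gamma$ are at most $1/K$ when $c$ is small.
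\end{proof}

\begin{remark}
As in \cite{alan}, the violation can be exchanged for a margin. Replace $\phi(h)$ by $\phi(h-\gamma)$ and start in $\{h\ge\gamma\}$. The same proof, with $h<\gamma$ in \eqref{eq:auth}, shows that the state never leaves $\Cs$.
\end{remark}

\subsection{Necessity of the Sign Condition}

For the converse results, we assume that the robustifying term is actually needed.

\begin{assumption}\label{as:exposed}
There are $x_*$ and $d_*$, with $h(x_*)=0$ and $\|d_*\|\le\delta$, such that
\[
L_fh(x_*)+b(x_*)^\top\big(k(x_*)+d_*\big)=-2\nu<0 .
\]
\end{assumption}

By Assumption~\ref{as:cbf}, the vector $b_*=b(x_*)$ is then nonzero.

\begin{theorem}\label{th:nec}
Let Assumptions~\ref{as:cbf} and~\ref{as:exposed} hold. Consider a rational actuator with step response $S$ and dead time $\td=\theta\tau$, and the tuning
\[
\phi_\tau(h)=\min\big\{\tau^{-1/2},\ \tau^{-2}\max\{-h,0\}\big\}.
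\]
\begin{itemize}
\item[(a)] If $S(t)>0$ for all $t>0$, then $V\le C\tau$ for all small $\tau$, uniformly over $\theta\in[0,1]$, $x(0)\in\Cs$ and $\|d\|_\infty\le\delta$.
\item[(b)] If $S(t)<0$ for some $t$, then for every sufficiently small $\theta>0$ there is $c>0$ such that the solution with $x(0)=x_*$ and $d\equiv d_*$ has $V\ge c\sqrt\tau$ for all small $\tau$. In particular, the conclusion of Theorem~\ref{th:main} fails for this actuator, for every $K$.
\end{itemize}
\end{theorem}

\begin{proof}
For any $K$, conditions \eqref{eq:T1} and \eqref{eq:T2} hold for small $\tau$ with $\eta=\tau$ and $\gamma=(K+1)\tau$. This proves (a), and it reduces the last claim of (b) to the first.

For (b), let $\theta\in(0,1]$ be so small that $S<0$ on some interval of length $\theta$. Suppose that $V/\sqrt\tau\to0$ along a sequence $\tau\to0$. Define
\[
Y_\tau(t)=\frac{h(x(\tau t))}{\sqrt\tau\,\|b_*\|^2},\qquad \chi_\tau(t)=\sqrt\tau\,\phi_\tau\big(h(x(\tau t))\big)\in[0,1].
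\]
Near $x_*$ the command is $O(\tau^{-1/2})$. So, on each bounded interval of $t$, the solution exists for small $\tau$ and $x(\tau t)\to x_*$ uniformly. Integrating \eqref{eq:y} gives, locally uniformly,
\[
Y_\tau(t)=\int_0^{t-\theta}S(t-\theta-s)\chi_\tau(s)\,ds+o(1).
\]
Along a subsequence, $\chi_\tau\to\chi$ in the weak-$*$ sense. Then $Y_\tau$ converges locally uniformly to $Y(t)=\int_0^{t-\theta}S(t-\theta-s)\chi(s)\,ds$.

The limit has three properties. First, $Y\ge0$, since $V/\sqrt\tau\to0$. Second, $\chi=0$ almost everywhere on $\{Y>0\}$, since $\phi_\tau(h)=0$ for $h\ge0$. Third, $\chi=1$ almost everywhere on $[0,\theta]$. Indeed, during the dead time $w=k(x_*)$, so $h(x(\tau t))\le-\nu\tau t$, and $\chi_\tau(t)=1$ for $\sqrt\tau/\nu\le t\le\theta$.

Extend $S$ by zero to negative times, and put $Y_0(t)=\int_{t-2\theta}^{t-\theta}S$. On each of $(\theta,2\theta)$ and $(2\theta,\infty)$, this function is analytic and not identically zero. Hence $Y_0\ne0$ almost everywhere on $(\theta,\infty)$.

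Suppose that $\chi=0$ almost everywhere on $[\theta,j\theta]$, which is trivial for $j=1$. Then $Y=Y_0$ on $[0,(j+1)\theta]$. Since $Y\ge0$, we get $Y>0$, and so $\chi=0$, almost everywhere on $[\theta,(j+1)\theta]$. By induction, $Y_0=Y\ge0$ everywhere. This contradicts the choice of $\theta$.
\end{proof}

\subsection{The Limit of Tunability}

We now allow arbitrary commands. One of the lower bounds uses the following condition.

\begin{assumption}\label{as:xi}
There is a continuously differentiable $\xi:\R^n\to\R$ with $L_g\xi=(1,\dots,1)$ on $\Ds$.
\end{assumption}

If $g$ is constant with full column rank, a linear $\xi$ works. For a fully actuated mechanical system, the sum of the generalized momenta works.

Fix a rational actuator with $S(t)>0$ for $t>0$, and fix $\kappa\in(0,1)$. Choose $t_2\in(0,1]$ such that $\mu$ is positive on $(0,t_2]$ and, if $r\ge2$, increasing there. With $|u|$ taken entrywise, consider
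\begin{equation}\label{eq:two}
w(t)=\int_{-\infty}^{t-\td}\frac1\tau\,\mu\Big(\frac{t-\td-s}\tau\Big)\Big(u(s)+\kappa\,p(t)\,|u(s)|\Big)ds .
\end{equation}
Here positive and negative commands pass through separate paths, like a throttle and a brake, with effectiveness $1\pm\kappa p(t)$. We use one fixed signal $p$. Let $\Theta=(2+\kappa)/(2-\kappa)$, and divide $[t_2\tau/2,t_2\tau)$ into consecutive intervals $I_0,I_1,\dots$ with $|I_j|=\Theta^{-j}|I_0|$. Put $p=(-1)^j$ on $I_j$, and $p=0$ elsewhere.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:cbf} and~\ref{as:exposed} hold, and let $x(0)=x_*$ and $d\equiv d_*$. There is $c>0$ with the following property. Let $0\le\td\le\tau\le c$ and $0<\gamma\le c\tau$. Let $u$ be any integrable command on $[0,\tau]$ that keeps $h\ge-\gamma$ on that interval.
\begin{itemize}
\item[(a)] For the rational actuator, and also for \eqref{eq:two}, we have $\gamma\ge c\,\td$ and $\|u\|_\infty\ge c(\tau/\gamma)^r$.
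\item[(b)] For \eqref{eq:two} with $r\ge2$, under Assumption~\ref{as:xi}, we have $R\ge c\,\tau^r/\gamma^{r-1}$.
\item[(c)] For the rational actuator with $r\ge2$, if $u=k(x)+\varphi(t)b(x)$ for some signal $\varphi\ge0$, we have $R\ge c\min\{1,\tau^r/\gamma^{r-1}\}$.
\end{itemize}
\end{theorem}

Part (c) covers every filter that corrects $k$ along $b$, including the usual quadratic programs. It is a form of the peaking phenomenon \cite{sussmann}. Part (b) shows that opposite commands cannot cancel the peak when the two paths are slightly mismatched.

\begin{proof}
We use the original time. Let $\Delta=2\gamma/\nu$, which is at most $t_2\tau/4$ for small $c$. On $[0,\Delta]$ we have $p=0$. So, for both actuators, $w=k(x_*)+\tilde w$ there, where $\tilde w$ is the linear response to $u-k(x_*)$.

Let $X=\int_0^\Delta\|\tilde w\|$ and $\bar b=\max_\Ds\|b\|$. If $\bar bX\le\gamma/2$, then $\|x-x_*\|\le C\gamma$ on $[0,\Delta]$. Hence $\dot h\le-\nu+\bar b\|\tilde w\|$ there, and $h(x(\Delta))\le-3\gamma/2$, which is excluded. So $\bar bX>\gamma/2$. Since $\tilde w=0$ on $[0,\td]$, it follows that $\td<\Delta$. Moreover, \eqref{eq:K1} gives
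\[
X\le C(\Delta/\tau)^r\int_0^{\Delta-\td}\|u-k(x_*)\|\,ds .
\]
Put $\Pi=\tau^r/\gamma^{r-1}$. The ratio $\Delta/\Pi=(2/\nu)(\gamma/\tau)^r$ is small, so bounded terms can be dropped from the integrand. We obtain
\begin{equation}\label{eq:kick}
\int_0^{\Delta-\td}\|u\|\,ds\ge c_2\Pi
\end{equation}
for a constant $c_2>0$. Dividing by $\Delta$ completes the proof of (a).

For (b), let $u_i^\pm$ be the positive and negative parts of $u_i$, and define
\[
W_\pm(t)=\int_0^{t-\td}\frac1\tau\,\mu\Big(\frac{t-\td-s}\tau\Big)\sum_iu_i^\pm(s)\,ds,\qquad Z=W_++W_- .
\]
On $[0,t_2\tau]$, the functions $W_\pm$ are finite, nonnegative and nondecreasing. If $t\in[t_2\tau/2,t_2\tau]$ and $0\le s\le\Delta-\td$, the argument of $\mu$ lies in $[t_2/4,t_2]$. So \eqref{eq:kick} gives $Z\ge Z_0\triangleq c_3\Pi/\tau$ on $[t_2\tau/2,t_2\tau]$, for a constant $c_3>0$. By Assumption~\ref{as:xi},
\[
\Big|\frac{d}{dt}\xi(x)-\big(W_+-W_-+\kappa pZ\big)\Big|\le Q_1
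\]
for a constant $Q_1$. Since $\Pi/\tau=(\tau/\gamma)^{r-1}$ is large, we may assume that $Q_1\le\kappa Z_0/4$. Let $L$ be a Lipschitz constant of $\xi$ on $\Ds$, and suppose that
\begin{equation}\label{eq:contra}
LR<\frac{\kappa Z_0|I_0|}{8\Theta}.
\end{equation}

On $I_j$, call the path with the sign of $p$ \emph{favored}, and the other path \emph{opposing}. We show by induction that the value $W$ of the opposing path reaches $\Theta^jZ_0/2$ somewhere in $I_j$.

Throughout $I_j$ we have $Z\ge\Theta^{j-1}Z_0/2$. For $j=0$ this follows from $Z\ge Z_0$, and for $j\ge1$ from the induction hypothesis and monotonicity. If $p(W_+-W_-)\ge-\kappa Z/2$ held on all of $I_j$, then $p\,\frac d{dt}\xi(x)\ge\kappa Z/4$ there. Integrating over $I_j$ would contradict \eqref{eq:contra}. So at some point of $I_j$, the opposing value exceeds $\Theta$ times the favored value. For $j=0$, the opposing value is then at least $Z/2\ge Z_0/2$. For $j\ge1$, the favored path was the opposing path on $I_{j-1}$, so its value is at least $\Theta^{j-1}Z_0/2$. This completes the induction.

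It follows that $Z(t_2\tau)=\infty$, which is impossible. Thus \eqref{eq:contra} is false. Since $|I_0|$ is a fixed multiple of $\tau$, this proves (b).

For (c), we may assume that $R$ is so small that $b(x(t))^\top b(x(s))\ge\|b_*\|^2/2$ for $s,t\in[0,\tau]$. By \eqref{eq:kick} and the boundedness of $k$, the integral of $\varphi$ over $[0,\Delta-\td]$ is at least a fixed multiple of $\Pi$. Then \eqref{eq:y} gives
\[
\dot h\ge-Q+c_4\Pi/\tau\ge c_4\Pi/(2\tau)\qquad\text{on }[t_2\tau/2,t_2\tau],
\]
for a constant $c_4>0$. Since $h$ is Lipschitz on $\Ds$, we get $R\ge c\Pi$.
\end{proof}

To combine the bounds, call a \emph{controller} any rule that produces a locally integrable command on $[0,\infty)$. It may be dynamic, and it may know the disturbance and the actuator in advance. Let $V^*(\tau,\td,U)$ be the infimum, over controllers with $\|u\|_\infty\le U$, of the supremum of $V$ over $x(0)\in\Cs$, $\|d\|_\infty\le\delta$ and actuators in $\As(\tau,\td)$.

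\begin{theorem}\label{th:law}
Let Assumptions~\ref{as:cbf}--\ref{as:xi} hold. Suppose that some rational actuator satisfies \eqref{eq:K1}--\eqref{eq:K3} with $2m_0$ and $m_1/2$ in place of $m_0$ and $m_1$. There are $c,C>0$ such that, for $0<\tau\le c$, $0\le\td\le\tau$ and $C\le U\le\infty$,
\begin{equation}\label{eq:law}
c\,\Gamma\le V^*(\tau,\td,U)\le C\,\Gamma,\qquad \Gamma=\td+\tau U^{-1/r}+\tau^{r/(r-1)},
\end{equation}
where the last term is omitted if $r=1$. The upper bound holds already for static controllers \eqref{eq:ctrl} that coincide with $k$ on all of $\Cs$.
\end{theorem}

\begin{proof}
For the upper bound, take $K$ from Theorem~\ref{th:main} with $\phi_0=0$, and use the ramp
\begin{equation}\label{eq:ramp}
\phi(h)=K(\tau/\eta)^r\min\big\{1,\max\{-h,0\}/\eta\big\},\qquad \gamma=(K+1)\eta .
\end{equation}
For any positive $\eta\in[\td,\tau]$, condition \eqref{eq:T1} holds and $B\le2K\tau^r/\eta^{r-1}$. On $\Ds$, the command is bounded by $\max_\Ds\|k\|+\bar bK(\tau/\eta)^r$. Choose
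\[
\eta=\max\big\{\td,\ C'\tau U^{-1/r},\ C'\tau^{r/(r-1)}\big\},
\]
again omitting the last entry if $r=1$. If this maximum is zero, let $\eta>0$ be arbitrarily small. Take $C'$ large, and then $c$ small and $C$ large. This gives $\eta\le\tau$, $\gamma\le1/K$, $B\le1/K$ and $\|u\|\le U$ on $\Ds$. Theorem~\ref{th:main} yields $V\le(K+1)\eta$.

For the lower bound, note that \eqref{eq:two} has a diagonal kernel that differs from $\mu(t-s)I$ by at most $\kappa|\mu(t-s)|$. Since $\int_0^z|\mu|\le C\min\{z,1\}^r$, this actuator belongs to $\As(\tau,\td)$ for a small fixed $\kappa$. Suppose that a controller guarantees $V\le\gamma$, where $\gamma>0$. If $\gamma/\tau$ exceeds the constant of Theorem~\ref{th:lower}, the claim follows from $\Gamma\le3\tau$. Otherwise, part (a) of that theorem bounds $\td$ and $\tau U^{-1/r}$ by multiples of $\gamma$. For $r\ge2$, part (b) and $R\le\operatorname{diam}\Ds$ do the same for $\tau^{r/(r-1)}$.
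\end{proof}

\begin{remark}
Whenever Theorem~\ref{th:main} applies to the ramp \eqref{eq:ramp}, it gives $R\le C\tau^r/\gamma^{r-1}$. For $r\ge2$ and $C\Gamma\le\gamma\le c\tau$, this matches Theorem~\ref{th:lower}(b). In that range, the optimal trade-off between safety and performance is therefore $\gamma^{r-1}R\asymp\tau^r$. At $\gamma\asymp\tau^{r/(r-1)}$ the rebound is of order one, so a practical design would stay well short of this limit.
\end{remark}

\begin{example}
The system of Example~\ref{ex:1} satisfies Assumptions~\ref{as:cbf}--\ref{as:xi}, with $x_*=d_*=1$ and $\xi=x$. For $A(s)=(1+s)^{-2}$ and $\td=0$, linear stability ends near $\lambda=2/\tau$. The bound of Corollary~\ref{cor:exp} keeps improving until $\lambda\asymp\tau^{-2}$, where it gives $V=O(\tau^2\ln(1/\tau))$. The ramp removes the logarithm.

Next take
\[
A(s)=\frac{s^2-s/2+1}{(s+1)^3},\qquad S(t)=1-\e^{-t}\Big(1+\frac54t^2\Big).
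\]
Here $r=1$, and $S(t)>0$ for $t>0$ because $\e^t-1-\frac54t^2\ge t\big(1-\frac34t+\frac16t^2\big)>0$. This actuator has two zeros in the open right half-plane, so the equilibrium is unstable for all large $\lambda$. Nevertheless, for a small fixed $\tau$ and $\td=0$, Corollary~\ref{cor:exp} gives $V\to0$ as $\lambda\to\infty$, with $R\le C\tau$ throughout.
\end{example}

\section{Tunable Safety for Automated Trucks}

The safe set of the truck in \cite{alan} is not compact, and its actuator is not fast. However, $b$ has a fixed sign, and the standard actuator model has a nonnegative impulse response. An inequality like \eqref{eq:speed} then holds directly, with no smallness condition.

The model has headway $D$, truck speed $v$ and lead vehicle speed $v_{\rm L}$:
\[
\dot D=v_{\rm L}-v,\qquad\dot v=w+d,\qquad\dot v_{\rm L}=a_{\rm L},\qquad h=D-\hat h(v,v_{\rm L}).
\]
For the quadratic $\hat h$ of \cite{alan}, in SI units, $b=-(1.1+0.06v-0.03v_{\rm L})$. Thus $b\le-1/2$ for $v,v_{\rm L}\in[0,20]$. In this range of speeds, the nominal controller of \cite{alan} is bounded. Following \cite{molnar}, we model the powertrain by
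\[
\tau\dot w(t)=-w(t)+u(t-\td).
\]
For bounded $a_{\rm L}$ and $d$, the term $q$ in \eqref{eq:y} satisfies $q\ge-Q$. The constant $Q>0$ does not depend on the tuning, on $\tau$ or on $\td$.

\begin{proposition}
Let $\tau,\epsilon_0,\lambda>0$ and $\td\ge0$ be arbitrary. Apply \eqref{eq:ctrl} with $\phi(h)=\e^{-\lambda h}/\epsilon_0$, without saturation, from $x(0)\in\Cs$. As long as $v,v_{\rm L}\in[0,20]$,
\begin{equation}\label{eq:truck}
h\ge-Q\td-\frac{1+\ln\max\{1,\ 4\epsilon_0Q(1+\lambda Q\tau)\}}{\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Since $b(x(t))b(x(s))\ge1/4$, we have
\[
\dot h(t)\ge-Q+\frac1{4\tau}\int_0^{t-\td}\e^{-(t-\td-s)/\tau}\phi\big(h(x(s))\big)\,ds\ge-Q .
\]
Put $\eta=1/(\lambda Q)$ and $h_1=-\lambda^{-1}\ln\max\{1,4\epsilon_0Q(1+\tau/\eta)\}\le0$. Then $\phi(h_1)\ge4Q(1+\tau/\eta)$. Once $h$ has stayed below $h_1$ for a time $\td+\eta$, the integral term is at least $Q(1+\tau/\eta)(1-\e^{-\eta/\tau})\ge Q$. From then on, $\dot h\ge0$ until $h$ returns to $h_1$. Hence $h\ge h_1-Q(\td+\eta)$, which is \eqref{eq:truck}.
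\end{proof}

As $\lambda\to\infty$, the bound tends to $-Q\td$. Tuning thus removes the effect of the lag from the bound and leaves that of the dead time, in agreement with \eqref{eq:law} for $r=1$. On a real truck, the braking limit caps the useful gain.

\section{Conclusion}

We studied tunable input-to-state safety when the input error is generated by a fast unmodeled actuator. On compact safe sets, a positive step response preserves the guarantee far beyond the range of linear stability. For rational actuators, the guarantee fails if the step response is ever negative and the nominal controller is not already robustly safe. Under Assumptions~\ref{as:cbf}--\ref{as:xi}, the static tunable controller achieves the optimal order \eqref{eq:law} of the worst-case violation.

Some questions remain open. The constants are not optimized. Step responses that touch zero are not covered, and neither are channels with different relative degrees. Finally, the lower bound $\tau^{r/(r-1)}$ for arbitrary controllers uses the time-varying actuator \eqref{eq:two}. It does not exclude lead compensation of a known, linear, minimum-phase actuator.

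\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, pp. 3861--3876, 2017.

\bibitem{kolathaya} S. Kolathaya and A. D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 3, no. 1, pp. 108--113, 2019.

\bibitem{alan} A. Alan, A. J. Taylor, C. R. He, G. Orosz, and A. D. Ames, ``Safe controller synthesis with tunable input-to-state safe control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 908--913, 2022.

\bibitem{alan2} A. Alan, A. J. Taylor, C. R. He, A. D. Ames, and G. Orosz, ``Control barrier functions and input-to-state safety with application to automated vehicles,'' arXiv:2206.03568, 2022.

\bibitem{li} M. Li, J. Chen, and D. V. Dimarogonas, ``Tunable input-to-state safety with input constraints,'' arXiv:2603.07736, 2026.

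\bibitem{seiler} P. Seiler, M. Jankovic, and E. Hellstrom, ``Control barrier functions with unmodeled input dynamics using integral quadratic constraints,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 1664--1669, 2022.

\bibitem{molnar} T. G. Molnar, A. Alan, A. K. Kiss, A. D. Ames, and G. Orosz, ``Input-to-state safety with input delay in longitudinal vehicle control,'' arXiv:2205.14567, 2022.

\bibitem{modelfree} T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, ``Model-free safety-critical control for robotic systems,'' arXiv:2109.09047, 2021.

\bibitem{digregorio} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Singular perturbations for control systems safety,'' arXiv:2611.01266, 2026.

\bibitem{krishnamurthy} P. Krishnamurthy and F. Khorrami, ``Adaptive control barrier functions for nonlinear singularly perturbed systems,'' arXiv:2611.34866, 2026.

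\bibitem{lyu} Z. Lyu, Y. Hong, L. Xie, and M. Krstic, ``Safety margins of inverse optimal ISSf controllers,'' arXiv:2510.26397, 2025.

\bibitem{mousavi} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability margins of CBF-QP safety filters: Analysis and synthesis,'' arXiv:2604.04234, 2026.

\bibitem{levant} A. Levant and L. M. Fridman, ``Accuracy of homogeneous sliding modes in the presence of fast actuators,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, pp. 810--814, 2010.

\bibitem{zames} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, no. 1, pp. 89--108, 1968.

\bibitem{stewart} D. E. Stewart, ``Convolution complementarity problems with application to impact problems,'' \emph{IMA J. Appl. Math.}, vol. 71, no. 1, pp. 92--119, 2006.

\bibitem{sussmann} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 4, pp. 424--440, 1991.

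\end{thebibliography}

\end{document}
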